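# The possible tuning curves of scaled proximal decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a strongly monotone linear operator and a subspace, and count the iterations that the scaled proximal decomposition algorithm needs to halve the error from every starting point. We ask which functions of the scaling factor arise in this way on a compact interval. Every such function obeys a pointwise inequality and a Poisson integral inequality, with constants independent of the operator and of the dimension. For curves with a bounded number of monotone pieces, these conditions are also sufficient, up to constant factors. Moreover, any continuous positive curve, multiplied by a large enough number, is attained with any prescribed relative accuracy. In particular, the scaling factor that is optimal for the worst-case bound can lie on a sharp peak of the iteration count. The operators constructed are nonsymmetric.

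**Key words.** proximal decomposition, partial inverse, Douglas–Rachford splitting, scaling, logarithmic integral

**AMS subject classifications.** 47H05, 65K15, 90C25

## 1. Introduction.

Let a Euclidean space $X$ be the orthogonal sum of two subspaces $A$ and $B$, and write $u_A,u_B$ for the components of a vector $u$. For a maximal monotone operator $T$ on $X$, Spingarn's problem [13] is

$$\text{(P)}\qquad \text{find } x\in A \text{ and } y\in B \text{ with } y\in Tx .$$

Mahey, Oualibouch and Pham Dinh Tao [9] analyzed the following scaled form of his partial inverse method. It is also the Douglas–Rachford method for $T$ and the normal cone of $A$.

ALGORITHM 1 (SPDG). *Fix $\lambda>0$. Given $(x_k,y_k)\in A\times B$, solve $u+\lambda v=x_k+\lambda y_k$ with $v\in Tu$, and set $(x_{k+1},y_{k+1})=(u_A,v_B)$.*

Suppose that $T$ is $\rho$-strongly monotone and $L$-Lipschitz. By [9, Theorem 4.2], each iteration multiplies the error in $(x_k,\lambda y_k)$ by at most

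$$\sqrt{1-\frac{2\lambda\rho}{(1+\lambda L)^2}} .\tag{1}$$

This bound has a single minimum, at $\lambda=1/L$, and it is offered in [9] as an explanation of the sensitivity of the method to $\lambda$. Alves and Lima [1] improved the bound and found the same minimizer. Giselsson [4] and Ryu, Taylor, Bergeling and Giselsson [12] obtained Douglas–Rachford contraction factors that are tight over classes of operators.

These results describe the worst operator of a class, which may change with $\lambda$. A user who tunes $\lambda$ has only one operator. In that situation a single "sweet spot" is commonly expected; see [8, §1.2]. An error bound gives a rate for an individual problem [10], but its constant $H$ only places the iteration count between the orders $H$ and $H^2$. Fercoq [2] shows, for a related method, how coarse such rates can be.

We study how much can be true of the dependence on $\lambda$ for one operator. We take $T$ linear, which covers affine operators by translation. Put $\lambda=e^t$, let $\mathcal H_t$ be the map $(x_k,y_k)\mapsto(x_{k+1},y_{k+1})$, and set

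$$\|(x,y)\|_t^2=e^{-t}\|x\|^2+e^{t}\|y\|^2,\qquad N(t)=\min\{k:\ \|\mathcal H_t^k\|_t\le 1/2\}.$$

This norm is a multiple of the one used in (1). We call $N$ the *tuning curve*. Throughout, $t$ ranges over a compact interval $\Lambda$ of length $\ell>0$.

In §3 we prove that, for every strongly monotone linear $T$, the rate $\phi=1/N$ satisfies

$$\phi(t)\le K\Big(\phi(\tau)+|t-\tau|\sqrt{\phi(\tau)}\Big)\qquad(t,\tau\in\Lambda),\tag{2}$$

$$\int_\Lambda\frac{\phi(t)\,dt}{(t-\tau)^2+\phi(\tau)}\le K\sqrt{\phi(\tau)}\qquad(\tau\in\Lambda),\tag{3}$$

where $K$ depends only on $\ell$. Thus slow convergence at one scaling limits what can be gained at the others, both individually and in total.

In §4 we prove the converse, up to constant factors, for continuous curves with a bounded number of monotone pieces. In §5 we deduce which power-law peaks can occur and how narrow a valley can be. We then show that every continuous shape occurs for sufficiently slow problems. Hence the single minimum of (1) has no counterpart for individual operators.

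The question is modeled on the description of GMRES convergence curves by Greenbaum, Pták and Strakoš [5]. Condition (3) is a logarithmic integral condition of the kind treated in [7]. To our knowledge, no condition of this kind was known for splitting methods.

## 2. The iteration count of a linear problem.

We call a complex matrix $G$ *accretive* if $G+G^*\succeq0$. Writing $s_{\min}$ for the least singular value, we define

$$g(G)=\min\Big\{1,\ \min_{\omega\in\mathbb R}\big[s_{\min}(G-i\omega I)+\omega^2\big]\Big\}.$$

The next lemma is a discrete analogue of Wei's form of the Gearhart–Prüss theorem [14]. It is proved in the Appendix.

LEMMA 2.1. *Let $G$ be accretive and $g=g(G)$. For all integers $k\ge0$,*

$$1-kg\le\|(I+G)^{-k}\|\le 2^{1-kg/16}.$$

*If $g>0$, the least $k$ with $\|(I+G)^{-k}\|\le1/2$ lies between $1/(2g)$ and $16/g$.*

Let $T$ be linear and strongly monotone. The map $u\mapsto u_A+(Tu)_B$ is bijective, because every $u$ in its kernel satisfies $\langle u,Tu\rangle=0$. The partial inverse of $T$ is therefore a matrix $M$, given by

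$$M(u_A+v_B)=v_A+u_B\qquad(v=Tu).$$

It is monotone, so its complexification is accretive.

Let $R$ be the reflection $u\mapsto u_A-u_B$, and identify $(x,y)$ with $w=x+y$. An iteration of SPDG satisfies $x=u_A+\lambda v_A$ and $y=v_B+\lambda^{-1}u_B$. Hence $\mathcal H_t=(I+e^{tR}M)^{-1}$. Since $\|w\|_t=\|e^{-tR/2}w\|$, we obtain

$$\|\mathcal H_t^k\|_t=\|(I+M_t)^{-k}\|,\qquad M_t=e^{tR/2}Me^{tR/2}.$$

By Lemma 2.1,

$$\frac1{2g(M_t)}\le N(t)\le\frac{16}{g(M_t)}.\tag{4}$$

We shall also use two operations on linear monotone operators.

First, for a direct sum of problems, $\|\mathcal H_t^k\|_t$ is the largest of the corresponding norms for the summands.

Second, in the variable $z=x+\lambda y$, an iteration is the nonexpansive map $z\mapsto z_B+R(I+\lambda T)^{-1}z$. Replacing $T$ by $T+\rho I$ changes this map by at most $\lambda\rho$ in norm, by the resolvent identity. Consequently,

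$$\text{adding }\rho I\text{ to }T\text{ changes }\|\mathcal H_t^k\|_t\text{ by at most }ke^t\rho.\tag{5}$$

## 3. Two constraints on the tuning curve.

Conditions (2) and (3) are stable, apart from the value of $K$, when $\phi$ is replaced by a function within a constant factor of it. By (4), we may thus prove them for $g(M_t)$. For the second condition we let the scaling factor take complex values.

THEOREM 3.1. *There is a constant $K$, depending only on $\ell$, such that $\phi=1/N$ satisfies (2) and (3) for every $X$, every $A$ and every strongly monotone linear $T$.*

*Proof.* Write $g(t)=g(M_t)$. Since $M_{\tau+t}=e^{tR/2}M_\tau e^{tR/2}$, we may assume $\tau=0$, so that $\Lambda\subset[-\ell,\ell]$. Put $\varepsilon=\sqrt{g(0)}$. If $\varepsilon>1/8$, both conditions follow from $g\le1$, so we assume $\varepsilon\le1/8$. Below, $c$ and $C$ are positive constants depending only on $\ell$.

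Choose $\omega\in\mathbb R$ and a unit vector $p$ such that

$$Mp=i\omega p+r,\qquad \|r\|+\omega^2=\varepsilon^2.$$

For $p'=e^{-tR/2}p$ we have

$$(M_t-i\omega I)p'=i\omega(e^{tR}-I)p'+e^{tR/2}r,\qquad \|p'\|\ge e^{-|t|/2}.$$

It follows that

$$g(t)\le(e^{|t|}-1)|\omega|+e^{|t|}\|r\|+\omega^2\le e^\ell(\varepsilon^2+|t|\varepsilon).$$

This proves (2). It also gives $g(t)\le C_1\varepsilon$ on $\Lambda$, with $C_1=e^\ell(1+\ell)$.

To prove (3), let $z=t+i\theta$ with $|\theta|\le1/4$, and define

$$D_z=\varepsilon^{-1}\big(e^{zR/2}Me^{zR/2}-i\omega I\big).$$

With the unitary matrix $U=e^{i\theta R/2}$, we can write

$$\varepsilon(I+D_z)=U\big[(\varepsilon-i\omega)e^{-i\theta R}+M_t\big]U.$$

Since $|\omega|\le\varepsilon$, the Hermitian part of the bracket is at least $\varepsilon(\cos\theta-|\sin\theta|)I$. Moreover,

$$(\cos\theta-|\sin\theta|)^2\ge1-2|\theta|\ge e^{-4|\theta|}.$$

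Thus $I+D_z$ is invertible and $\|(I+D_z)^{-1}\|\le e^{2|\theta|}$.

Take an integer $n$ with $1/4\le n\varepsilon\le1/2$, and put

$$h(z)=\log\|(I+D_z)^{-n}\|.$$

This function is continuous. It is subharmonic, being the logarithm of the norm of a holomorphic matrix function [11]. We have $g(D_0)\le\|r\|/\varepsilon\le\varepsilon$, so Lemma 2.1 and the preceding bound give

$$h(0)\ge-\log2,\qquad h(t+i\theta)\le|\theta|/\varepsilon.\tag{6}$$

In particular, $h\le0$ on the real axis.

We next compare $h(t)$ with $g(t)$ for $t\in\Lambda$. For every real $\nu$,

$$s_{\min}(D_t-i\nu I)+\nu^2\ \ge\ \frac{g(t)-(\omega+\varepsilon\nu)^2}{\varepsilon}+\nu^2\ \ge\ \frac{g(t)}\varepsilon-2\varepsilon .$$

As $g(t)\le C_1\varepsilon$, this yields $g(D_t)\ge g(t)/(C_1\varepsilon)-2\varepsilon$. The matrix $D_t$ is accretive, so Lemma 2.1 gives

$$h(t)\le\Big(\frac{17}{16}-\frac{g(t)}{64C_1\varepsilon^2}\Big)\log2.$$

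Therefore

$$g(t)\le C\varepsilon^2\big(1+|h(t)|\big).\tag{7}$$

It remains to bound an average of $|h|$. On each of the strips $0<\pm\theta<1/4$, the function $h-|\theta|/\varepsilon$ is subharmonic and nonpositive. It is therefore majorized by the Poisson integral of the boundary data equal to $h$ on $\Lambda$ and to zero elsewhere:

$$h(a+i\theta)\le\frac{|\theta|}\varepsilon-\int_\Lambda P(t-a,|\theta|)\,|h(t)|\,dt,
\qquad P(t,\theta)=\frac{2\sin4\pi\theta}{\cosh4\pi t-\cos4\pi\theta}.$$

For $|t|\le\ell+1$ and $0<\theta\le1/8$, we have $P(t,\theta)\ge c\theta/(t^2+\theta^2)$.

Average the inequality over the circle $a^2+\theta^2=\varepsilon^2$. On this circle, $(t-a)^2+\theta^2\le2(t^2+\varepsilon^2)$, and the mean of $|\theta|$ is $2\varepsilon/\pi$. The mean of $h$ is at least $h(0)$. Using (6), we obtain

$$\int_\Lambda\frac{\varepsilon\,|h(t)|}{t^2+\varepsilon^2}\,dt\le C.$$

Together with (7) and $\int_{\mathbb R}\varepsilon(t^2+\varepsilon^2)^{-1}dt=\pi$, this proves (3). □

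## 4. An operator with a prescribed tuning curve.

We begin with a class of operators for which the iteration can be computed exactly. Complex spaces are regarded as Euclidean spaces, with the real part of the Hermitian product.

LEMMA 4.1. *Let $G$ be an accretive matrix on $\mathbb C^n$, let $V$ be Hermitian with $0\preceq V\preceq I/2$, and let $\tau\in\mathbb R$. Put*

$$m_t=e^{\tau-t}(I-V)+e^{t-\tau}V,\qquad G_t=m_t^{-1/2}Gm_t^{-1/2}.$$

*On $X=\mathbb C^n\times\mathbb C^n$, with $A$ the first factor, there is a linear monotone $T$ such that*

$$\|T\|\le e^{-\tau}\big(\sqrt{2\|V\|}+2\|G\|\big),\qquad \|\mathcal H_t^k\|_t=\|(I+G_t)^{-k}\|\quad(t\in\mathbb R,\ k\ge0).$$

*Proof.* Let $E=e^{\tau/2}(I-V)^{1/2}$ and $F=e^{-\tau/2}V^{1/2}$. These matrices commute, and $m_t=\lambda^{-1}E^2+\lambda F^2$. Set

$$T=\begin{pmatrix}E^{-1}GE^{-1}&-FE^{-1}\\ FE^{-1}&0\end{pmatrix}.$$

The off-diagonal part is skew, so $T$ is monotone. The norm bound follows from $\|E^{-1}\|^2\le2e^{-\tau}$.

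In an iteration starting from $(x,y)$, write $u_A=E\xi$. Then $v_B=F\xi$ and $u_B=\lambda(y-F\xi)$. The equation $u_A+\lambda v_A=x$, multiplied by $\lambda^{-1}E$, becomes

$$(m_t+G)\xi=\lambda^{-1}Ex+\lambda Fy.$$

The map $Wp=(Em_t^{-1/2}p,\,Fm_t^{-1/2}p)$ is an isometry from $\mathbb C^n$ into $(A\times B,\|\cdot\|_t)$. Its adjoint is $W^*(x,y)=m_t^{-1/2}(\lambda^{-1}Ex+\lambda Fy)$. Hence $\mathcal H_t=W(I+G_t)^{-1}W^*$, which gives the result. □

We note for later use that, with $d=t-\tau$,

$$m_t=e^{-d}I+2(\sinh d)V,\qquad e^{-|d|}I\preceq m_t\preceq e^{|d|}I.\tag{8}$$

For a continuous function $\phi:\Lambda\to(0,1]$, let $\phi^*_\tau(\delta)$ be its maximum on $\Lambda\cap[\tau-\delta,\tau+\delta]$. Our construction requires the following variant of (3):

$$\int_0^\infty\frac{\phi_\tau^*(\delta)\,d\delta}{\delta^2+\phi(\tau)}\le K\sqrt{\phi(\tau)}\qquad(\tau\in\Lambda).\tag{9}$$

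THEOREM 4.2. *Let $L>0$, and let $\phi:\Lambda\to(0,1]$ be continuous and satisfy (9) with $K\ge1$. There are $X$, $A$ and a linear operator $T$ of norm $L$, strongly monotone with modulus at least $\min_\Lambda\phi/(CK)$, such that*

$$\frac1{3\phi(t)}\le N(t)\le\frac{CK}{\phi(t)}\qquad(t\in\Lambda).$$

*The constant $C$ depends only on $\Lambda$ and $L$.*

For each $\tau$ we build a block with an oscillating mode that almost escapes damping at $t=\tau$. This mechanism is familiar from interfering resonances [3]. Each dyadic distance from $\tau$ receives its own tensor factor, which restores the damping at that distance. The idea of assigning one factor to each scale comes from the scalar product construction of Ingham [6].

*Proof.* Fix $\alpha\in(0,1/2]$ so small that

$$e^{-\tau}(\sqrt{2\alpha}+4\alpha)\le L/2\qquad(\tau\in\Lambda),\tag{10}$$

and put $\beta=\alpha e^{-\ell}/8$.

*Step 1: the block attached to $\tau$.* Let $\varepsilon=\sqrt{\phi(\tau)}$, $\delta_j=2^j\varepsilon$ and $\phi_j=\phi^*_\tau(\delta_j)$. The index $j$ runs from $0$ to the least $J\ge0$ with $\delta_J\ge\ell$. Thus $\delta_J\le\max(1,2\ell)\le e^\ell$.

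The interval $[\delta_j,2\delta_j]$ contributes at least $\phi_j/(4\delta_j)$ to the integral in (9). Hence the numbers

$$a_j=\frac{\phi_j}{4K\varepsilon\delta_j},\qquad b_j=\beta\varepsilon\delta_ja_j=\frac{\beta\phi_j}{4K}$$

satisfy $\sum_j a_j\le1$ and $\sum_j b_j\le\varepsilon/16$.

Consider the Pauli matrices

$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\sigma_2=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\quad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

A superscript $(j)$ indicates action on the $j$th factor of $(\mathbb C^2)^{\otimes(J+1)}$. We apply Lemma 4.1 with

$$V=\frac\alpha2\sum_j a_j\big(I+\sigma_1^{(j)}\big),\qquad G=\alpha G^0,\qquad
G^0=(\varepsilon^2+i\varepsilon)I+\sum_jb_j\big(I-\sigma_3^{(j)}\big).$$

Here $0\preceq V\preceq\alpha I$ and $\|G^0\|\le2$. By (10), the resulting operator has norm at most $L/2$.

*Step 2: the block is slow near $\tau$.* We have $m_\tau=I$. The vector $e_1\otimes\dots\otimes e_1$ is an eigenvector of $G_\tau$ with eigenvalue $\alpha(\varepsilon^2+i\varepsilon)$. Thus

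$$s_{\min}(G_\tau-i\alpha\varepsilon I)+\alpha^2\varepsilon^2\le(\alpha+\alpha^2)\varepsilon^2<\phi(\tau).$$

By continuity, $g(G_t)\le\phi(t)$ in a neighbourhood of $\tau$.

*Step 3: the block is fast enough on all of $\Lambda$.* Let $t\in\Lambda$ and $d=t-\tau$, and let $j$ be the least index with $|d|\le\delta_j$. We claim that

$$s_{\min}(G^0-i\omega m_t)\ge b_j/2\qquad\text{for every }\omega\in\mathbb R.\tag{11}$$

Write $Z=G^0-i\omega m_t$. If $j=0$, the claim holds because the Hermitian part of $Z$ is at least $\varepsilon^2I$ and $b_0\le\varepsilon^2$. If $|\omega|\le\varepsilon e^{-\ell}/2$, it holds because

$$\frac{Z-Z^*}{2i}=\varepsilon I-\omega m_t\succeq\frac\varepsilon2I.$$

In the remaining case, $|d|>\delta_j/2$ and $|\omega|>\varepsilon e^{-\ell}/2$. The number $c_j=-\omega\alpha a_j\sinh d$ then satisfies $|c_j|\ge2b_j$. By (8),

$$Z=b_jI+Z'+Z'',\qquad Z'=ic_j\sigma_1^{(j)}-b_j\sigma_3^{(j)},$$

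where $Z''$ is accretive and acts only on the other tensor factors. Set

$$Q=I+\frac{b_j}{c_j}\sigma_2^{(j)},\qquad\text{so that}\quad \tfrac12I\preceq Q\preceq\tfrac32I.$$

The Pauli relations give

$$Z'+Z'^*=-2b_j\sigma_3^{(j)},\qquad \sigma_2^{(j)}Z'+Z'^*\sigma_2^{(j)}=2c_j\sigma_3^{(j)}.$$

Hence $QZ'+Z'^*Q=0$. Since $Z''$ commutes with $Q$, we also have $QZ''+Z''^*Q\succeq0$. It follows that

$$\operatorname{Re}\langle QZ\xi,\xi\rangle\ge b_j\langle Q\xi,\xi\rangle\qquad\text{for all }\xi.$$

The Cauchy–Schwarz inequality for the inner product defined by $Q$ now gives $\|Z\xi\|\ge b_j\|\xi\|/\sqrt3$. This proves (11).

Since $G_t-i\alpha\omega I=\alpha m_t^{-1/2}Zm_t^{-1/2}$ and $\phi_j\ge\phi(t)$, we conclude that

$$g(G_t)\ge\alpha e^{-\ell}b_j/2\ge\beta^2\phi(t)/K.$$

*Step 4: assembling the blocks.* Finitely many of the neighbourhoods in Step 2 cover $\Lambda$. Take the direct sum of the corresponding problems, and let $g(t)$ be the value of $g$ on the direct sum of their matrices $G_t$. This is the least of the individual values, so

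$$\beta^2\phi(t)/K\le g(t)\le\phi(t).$$

Add $\rho I$ to the operator, where

$$\rho=\min\Big\{\frac L2,\ \min_{t\in\Lambda}\frac{e^{-t}\beta^2\phi(t)}{200K}\Big\}.$$

By Lemma 2.1 and (5), the new iteration satisfies

$$1-\tfrac{201}{200}\,kg(t)\le\|\mathcal H_t^k\|_t\le2^{1-kg(t)/16}+\tfrac1{200}\,kg(t).$$

The left inequality gives $N(t)\ge1/(3g(t))$. The right one, with $k=\lceil48/g(t)\rceil$, gives $N(t)\le49/g(t)$.

Finally, append the one-dimensional problem with $A=\mathbb R$ and $T=L$. This makes the norm exactly $L$. Its iteration multiplies the error by $(1+Le^t)^{-1}$, so its tuning curve is bounded in terms of $\Lambda$ and $L$. □

We can now combine the two theorems.

THEOREM 4.3. *Fix an integer $q$. Let $\mathcal F$ be a family of continuous functions $\phi:\Lambda\to(0,1]$, each with at most $q$ monotone pieces. The following are equivalent.*

(i) *There is a constant $C$ such that, for each $\phi\in\mathcal F$, some problem* (P) *with a strongly monotone linear operator satisfies $1/(C\phi)\le N\le C/\phi$ on $\Lambda$.*

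(ii) *The functions in $\mathcal F$ satisfy (2) and (3) with a common constant $K$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii).

Assume (ii), and let $t_0,\dots,t_q$ be the endpoints of the monotone pieces of $\phi$. Extending $\phi$ by zero outside $\Lambda$, we have

$$\phi_\tau^*(\delta)\le\phi(\tau-\delta)+\phi(\tau+\delta)+\sum_{j:\ |t_j-\tau|\le\delta}\phi(t_j).$$

Put $\varepsilon=\sqrt{\phi(\tau)}$ and $d_j=|t_j-\tau|$. By (3), the first two terms together contribute at most $K\varepsilon$ to the integral in (9). By (2), the point $t_j$ contributes at most

$$K\varepsilon(\varepsilon+d_j)\int_{d_j}^\infty\frac{2\,d\delta}{(\delta+\varepsilon)^2}=2K\varepsilon.$$

Hence (9) holds with constant $(2q+3)K$, and Theorem 4.2 gives (i). □

## 5. Peaks, valleys and arbitrary shapes.

In this section, $\asymp$ means equality up to positive factors that are independent of $t$ and of the parameters $\varepsilon$, $n$ and $t_0$. We first consider a peak at $\lambda=1$.

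COROLLARY 5.1. *Let $\Lambda=[-1,1]$ and $p>0$. There is a family of problems with strongly monotone linear operators, indexed by $0<\varepsilon\le1/2$, such that*

$$N(t)\asymp\frac1{\varepsilon^2+\varepsilon|t|^p}$$

*if and only if $p>1$. In that case the operators can be chosen with norm $L=1$ and best modulus of strong monotonicity $\rho\asymp\varepsilon^2$.*

*Proof.* Put $\phi(t)=\varepsilon^2+\varepsilon|t|^p$. If $p\le1$, the integral in (3) at $\tau=0$ is at least $\varepsilon\log(1+\varepsilon^{-2})$. So (3) fails for every fixed $K$ as $\varepsilon\to0$.

If $p>1$, we use

$$\phi_\tau^*(\delta)\le2^p\big(\phi(\tau)+\varepsilon\min(1,\delta)^p\big),\qquad \varepsilon\le\sqrt{\phi(\tau)}.$$

These give (9) with $K=2^p(\pi/2+p/(p-1))$. Theorem 4.2 provides the operators and the lower bound on $\rho$. The upper bound follows from (1), which implies $N(0)\le4/\rho$. □

For these operators, the scaling $1/L$ needs of the order of $L/\rho$ iterations. At any other fixed scaling in the interval, the order is $\sqrt{L/\rho}$ as $\varepsilon\to0$. The excluded case $p=1$ satisfies (2) with $K=1$, so the integral condition cannot be omitted from Theorem 4.3.

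COROLLARY 5.2. *Let $t_0\in\Lambda$ and $n\ge1$. Every strongly monotone linear operator with $N(t_0)\le n$ satisfies*

$$N(t)\le C\big(n+n^2(t-t_0)^2\big)\qquad(t\in\Lambda),$$

*where $C$ depends only on $\ell$. Conversely, there is a strongly monotone linear operator with $N(t)\asymp n+n^2(t-t_0)^2$ on all of $\Lambda$.*

*Proof.* Condition (2) gives $1/n\le K\big(1/N(t)+|t-t_0|/\sqrt{N(t)}\big)$. Hence $N(t)\le\max\{2Kn,\,4K^2n^2(t-t_0)^2\}$.

For the converse, let $\Delta(t)=\sqrt{(t-t_0)^2+1/n}$ and $\phi=(n\Delta)^{-2}$. The function $\Delta$ is 1-Lipschitz, so $\phi^*_\tau(\delta)\le4\phi(\tau)$ for $\delta\le\Delta(\tau)/2$. For larger $\delta$ we use $\phi\le1/n$. The integral in (9) is then at most

$$2\pi\sqrt{\phi(\tau)}+\frac2{n\Delta(\tau)}=(2\pi+2)\sqrt{\phi(\tau)},$$

and Theorem 4.2 applies. □

If a shape is fixed and the problem is allowed to become slow, the constant factors can be removed. No assumption on monotone pieces is then needed.

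THEOREM 5.3. *Let $\Phi:\Lambda\to(0,\infty)$ be continuous, and let $L,\eta>0$. There are $X$, $A$ and positive constants $c_0,n_0$ with the following property. For every integer $n\ge n_0$ and every $\rho\in(0,c_0/n]$, some linear operator on $X$, with norm $L$ and best modulus of strong monotonicity $\rho$, satisfies*

$$\Big|\,\|\mathcal H_t^k\|_t-2^{-k/(n\Phi(t))}\Big|\le\eta\qquad(t\in\Lambda,\ k\ge0).$$

*In particular, $N/(n\Phi)$ can be made uniformly as close to $1$ as desired.*

*Proof.* Put $\gamma=(\log2)/\Phi$ and $\varepsilon=\eta/4$, and choose $\alpha$ as in (10). We shall use the elementary bound $|e^{-sa}-e^{-sb}|\le|\log(a/b)|$, valid for $a,b>0$ and $s\ge0$.

Fix $\tau\in\Lambda$. On $\mathbb C^2$, take $V=\alpha(I+\sigma_1)/2$ and

$$\Gamma=\gamma(\tau)I+\Omega\,(iI+I-\sigma_3),$$

where $\Omega>0$ will be large. In the notation of Lemma 4.1,

$$\Gamma_t=\gamma(\tau)m_t^{-1}+\Omega Y_t,\qquad Y_t=m_t^{-1/2}(iI+I-\sigma_3)m_t^{-1/2}.$$

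We first show that $\Omega$ can be chosen so that

$$\|e^{-s\Gamma_t}\|\le e^{-s\gamma(t)}+\varepsilon\qquad(t\in\Lambda,\ s\ge0).\tag{12}$$

By (8), the Hermitian part of $\Gamma_t$ is at least $\gamma(\tau)e^{-|t-\tau|}I$. Thus (12) holds on an open neighbourhood $\mathcal O$ of $\tau$ that does not depend on $\Omega$.

For $t\ne\tau$, the accretive matrix $Y_t$ has no imaginary eigenvalue. Indeed, suppose that $(iI+I-\sigma_3)\xi=i\omega m_t\xi$ with $\xi\ne0$ and $\omega$ real. Taking the real part of the product with $\xi$ shows that $\xi$ is a multiple of $e_1$. Then $e_1=\omega m_te_1$. This is impossible, because the second entry of $m_te_1$ is $\alpha\sinh(t-\tau)\ne0$.

Hence $\|e^{-sY_t}\|$ decreases to zero as $s\to\infty$. By Dini's theorem, there is $s_0$ with $\|e^{-s_0Y_t}\|\le\varepsilon/2$ on $\Lambda\setminus\mathcal O$. Put $s_1=s_0/\Omega$. Duhamel's formula gives

$$\|e^{-s_1\Gamma_t}-e^{-s_0Y_t}\|\le s_1\gamma(\tau)e^\ell.$$

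For large $\Omega$, we therefore have $\|e^{-s_1\Gamma_t}\|\le\varepsilon$ and $e^{-s_1\gamma(t)}\ge1-\varepsilon$ on $\Lambda\setminus\mathcal O$. The first inequality gives (12) for $s\ge s_1$, and the second gives it for $s\le s_1$.

Fix such an $\Omega$. The matrix $\Gamma_\tau$ has the eigenvalue $\gamma(\tau)+i\Omega$. For $t$ near $\tau$, some eigenvalue of $\Gamma_t$ thus has real part at most $e^\varepsilon\gamma(t)$. For these $t$,

$$\|e^{-s\Gamma_t}\|\ge e^{-s\gamma(t)}-\varepsilon\qquad(s\ge0).$$

Cover $\Lambda$ by finitely many such neighbourhoods. The direct sum of the corresponding matrices, again denoted by $\Gamma_t$, satisfies

$$\big|\,\|e^{-s\Gamma_t}\|-e^{-s\gamma(t)}\big|\le\varepsilon\qquad(t\in\Lambda,\ s\ge0).\tag{13}$$

Apply Lemma 4.1 to each block with $G=\Gamma/n$, take the direct sum, and add $\rho I$. The lower right block in Lemma 4.1 is zero, so the best modulus is exactly $\rho$. Choose an integer $S\ge1$ and a constant $c_0>0$ such that

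$$e^{-S\gamma(t)}\le\varepsilon,\qquad Sc_0e^t\le\varepsilon\qquad(t\in\Lambda).$$

For an accretive matrix $G$, the identity $I-(I+G)e^{-G}=\int_0^1sG^2e^{-sG}\,ds$ gives $\|(I+G)^{-1}-e^{-G}\|\le\|G\|^2/2$. By telescoping, for $k\le Sn$ and large $n$,

$$\|(I+\Gamma_t/n)^{-k}-e^{-k\Gamma_t/n}\|\le\frac{S\|\Gamma_t\|^2}{2n}\le\varepsilon.$$

With (5) and (13), this shows that $\|\mathcal H_t^k\|_t$ is within $3\varepsilon$ of $e^{-k\gamma(t)/n}$ for $k\le Sn$. Both quantities are nonincreasing in $k$, so both lie in $[0,4\varepsilon]$ for $k\ge Sn$.

For large $n$, the operator has norm at most $L$ by (10). Append the one-dimensional problem with $A=\mathbb R$ and $T=L$. The estimate is preserved, because $(1+Le^t)^{-k}\le e^{-k\gamma(t)/n}$ for all $k$ when $n$ is large. □

These results have two consequences for the choice of the scaling factor. By Theorem 5.3, operators with the same $\rho$ and $L$ can have any finite number of valleys, at prescribed places in $\Lambda$ and with prescribed relative depths. No refinement of (1) in terms of these two constants can locate a nearly best scaling in $\Lambda$ for every operator. By Corollary 5.2, if the best scaling in $\Lambda$ needs about $n$ iterations, a grid in $\log\lambda$ of mesh $n^{-1/2}$ contains a value that is optimal up to a constant factor. No fixed grid of larger order of mesh has this guarantee.

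Two limitations remain. Our examples are nonsymmetric, so we do not claim that their curves occur in convex minimization. Also, when the number of monotone pieces is unbounded, we have not closed the gap between the necessary conditions (2)–(3) and the sufficient condition (9).

## Appendix. Proof of Lemma 2.1.

Let $\mathcal J=(I+G)^{-1}$, which has norm at most one. The lower bound is trivial if $g=1$. Otherwise, choose $\omega$ and a unit vector $p$ with $\|(G-i\omega I)p\|+\omega^2=g$, and put $\zeta=(1+i\omega)^{-1}$. Since $\mathcal J-\zeta I=-\zeta\mathcal J(G-i\omega I)$, telescoping gives

$$\|\mathcal J^kp\|\ge|\zeta|^k-k\|(G-i\omega I)p\|\ge1-kg.$$

For the upper bound we may assume $g>0$. Now let $\zeta$ be any point of the unit circle, and write $1-\bar\zeta=a-i\omega$, so that $a\ge\omega^2/2$. By accretivity, every vector $p$ satisfies

$$\|(G-i\omega I+aI)p\|^2\ge\|(G-i\omega I)p\|^2+a^2\|p\|^2\ge\frac{g^2}5\|p\|^2.$$

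Since $\zeta I-\mathcal J=\zeta(G+(1-\bar\zeta)I)\mathcal J$, we obtain

$$\|(\zeta I-\mathcal J)\xi\|^2\ge\frac{g^2}5\|\mathcal J\xi\|^2\qquad\text{for all }\xi.\tag{14}$$

Let $n=\lceil15/g\rceil$ and $\chi_k=\sin(\pi k/n)$. For a unit vector $p$, take $\xi=\sum_{k=0}^n\chi_k\zeta^{-k}\mathcal J^kp$. As $\chi_0=\chi_n=0$,

$$(\zeta I-\mathcal J)\xi=\sum_{k=0}^{n-1}(\chi_{k+1}-\chi_k)\zeta^{-k}\mathcal J^{k+1}p.$$

Integrate (14) over the unit circle. By Parseval's identity and the monotonicity of $\|\mathcal J^kp\|$ in $k$,

$$\frac{g^2}5\|\mathcal J^np\|^2\sum_{k=0}^n\chi_k^2\le\sum_{k=0}^{n-1}(\chi_{k+1}-\chi_k)^2=4\sin^2\Big(\frac\pi{2n}\Big)\sum_{k=0}^n\chi_k^2.$$

Thus $\|\mathcal J^n\|\le\sqrt5\,\pi/(ng)\le1/2$, and $n\le16/g$. Finally,

$$\|\mathcal J^k\|\le2^{-\lfloor k/n\rfloor}\le2^{1-kg/16}.\qquad\square$$
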